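\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Si}{\Gamma_n}
\newcommand{\Ef}{\Gamma^*_n}
\newcommand{\Cef}{\overline{\Gamma}^*_n}
\newcommand{\Asi}{\Phi_n}
\newcommand{\Aef}{\Phi^*_n}
\newcommand{\Caef}{\overline{\Phi}^*_n}
\newcommand{\Ck}{\mathcal{C}_k}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Average Entropy Functions from Maximal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, He, Jiang and Wang proved that the closed entropy region of $n$
discrete variables and its Shannon outer bound become equal when the
joint entropies are averaged over subsets of each size. Their proof
rests on Reed-Solomon codes and on the theorem that the closed entropy
region is a convex cone. We give a short proof that needs neither.
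Every point of the averaged region is approached directly by a random
word from a maximal code whose distance parameter is also random. Only
counting and the basic properties of entropy are used.
\end{abstract}

\section{Introduction}
Let $n\ge1$ and $\mathcal{N}=\{1,\ldots,n\}$. The entropy function of
a discrete random vector $\mathbf{X}=(X_1,\ldots,X_n)$ of finite
entropy lists the entropies of the subvectors
$X_\alpha=(X_i)_{i\in\alpha}$, $\emptyset\ne\alpha\subseteq\mathcal{N}$.
Write $\Ef\subseteq\mathbb{R}^{2^n-1}$ for the set of these functions
and $\Cef$ for its closure. Both lie in the closed set $\Si$ of vectors
$\mathbf{H}=(H_\alpha)$ that obey, with $H_\emptyset=0$, the
Shannon-type inequalities
\begin{gather}
\label{eq:mono}
H_\alpha\le H_\beta\quad\text{if }\alpha\subseteq\beta,\\
\label{eq:sub}
H_{\alpha\cup\beta}+H_{\alpha\cap\beta}\le H_\alpha+H_\beta .
\end{gather}
For $n\ge4$, $\Si$ is strictly larger than $\Cef$ \cite{ZY98}. Chen,
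He, Jiang and Wang \cite{CHJW09} found that averaging removes this gap.

\begin{definition}
The average of $\mathbf{H}\in\mathbb{R}^{2^n-1}$ is
$\Psi(\mathbf{H})=(h_1,\ldots,h_n)$, where $h_l$ is the mean of
$H_\alpha$ over the sets $\alpha$ of size $l$. The images of $\Ef$,
$\Cef$ and $\Si$ under $\Psi$ are denoted by $\Aef$, $\Caef$ and $\Asi$.
\end{definition}

The proof in \cite{CHJW09} changes coordinates to find the extreme rays
of $\Asi$ and reaches each ray with a Reed-Solomon code. It then obtains
the remaining points from the theorem of Zhang and Yeung that $\Cef$ is
a convex cone \cite{ZY97}. The later treatment by Chen and Yeung
\cite{CY16} follows the same plan in the language of uniform matroids.
Iyer \cite{I26}, working up to scaling, likewise combines Vandermonde
constructions over finite fields. A quantum counterpart, for entropies
that depend only on the size of the subsystem, is due to Pippenger
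\cite{P03}.

We prove the theorem of \cite{CHJW09} without finite fields and without
the convex cone theorem. Two old ideas are borrowed, and both are worked
out in full below. One is Gilbert's count of the words in a maximal code
\cite{G52}. The other, from the convexity proof in \cite{ZY97}, is that
a nearly constant time-sharing variable costs almost no entropy.

\vspace{2mm}
\begin{theorem}[\cite{CHJW09}]
For every $n\ge1$, $\Caef=\Asi$. This set is the closure of $\Aef$, and
it consists of the vectors $(h_1,\ldots,h_n)$ whose increments
$d_j=h_j-h_{j-1}$, with $h_0=0$, satisfy
\begin{equation}\label{eq:inc}
d_1\ge d_2\ge\cdots\ge d_n\ge0.
\end{equation}
\end{theorem}
\vspace{2mm}

The idea of the proof is to read \eqref{eq:inc}, after scaling, as a
list of tail probabilities.

\section{Proof of the Theorem}
Let $D_n$ be the set defined by \eqref{eq:inc}. For
$\mathbf{H}\in\Si$ and $1\le j<n$, averaging \eqref{eq:sub} over all
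pairs of $j$-sets with $j-1$ common elements gives
$h_{j+1}+h_{j-1}\le2h_j$, that is, $d_{j+1}\le d_j$. Also $d_n\ge0$ by
\eqref{eq:mono}. Thus $\Caef\subseteq\Asi\subseteq D_n$. We now fix
$\mathbf{h}\in D_n$ and show that $\mathbf{h}\in\Caef$.

Take any integer $q\ge2$ with $\log q\ge d_1$. By \eqref{eq:inc}, there
is a random variable $K$ on $\{0,\ldots,n\}$ with
$\Pr(K\ge j)=d_j/\log q$ for $j=1,\ldots,n$. Summing over $j\le l$, we
get
\begin{equation}\label{eq:tail}
\E[\min(l,K)]\,\log q=h_l,\qquad l=1,\ldots,n.
\end{equation}
For $k=0,\ldots,n$, let $\Ck\subseteq\{1,\ldots,q\}^n$ be an
inclusion-maximal set of words in which any two distinct words agree in
fewer than $k$ positions. (So $\mathcal{C}_0$ is a single word.) Given
$K=k$, draw $\mathbf{X}$ uniformly from $\Ck$.

A word of $\Ck$ is determined by any $k$ of its coordinates, so
$|\Ck|\le q^k$. By maximality, each of the $q^n$ words agrees with some
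word of $\Ck$ in at least $k$ positions, and one word of $\Ck$ accounts
for at most $\binom nk q^{n-k}\le n^kq^{n-k}$ of them. Hence
\begin{equation}\label{eq:size}
(q/n)^k\le|\Ck|\le q^k .
\end{equation}
It follows that every set $\alpha$ of size $l$ satisfies
\begin{equation}\label{eq:cond}
0\le\min(l,k)\log q-H(X_\alpha\,|\,K=k)\le k\log n .
\end{equation}
Indeed, for $l\ge k$ the entropy in \eqref{eq:cond} equals $\log|\Ck|$.
For $l<k$ it is at most $l\log q$, and it is at least
$\log|\Ck|-(k-l)\log q$, because $k-l$ further coordinates determine
the word. In both cases \eqref{eq:size} gives \eqref{eq:cond}.

Average \eqref{eq:cond} over $K$ using \eqref{eq:tail}. Since
$0\le H(X_\alpha)-H(X_\alpha\,|\,K)\le H(K)$, the result is
\begin{equation}\label{eq:final}
-\E[K]\log n\le H(X_\alpha)-h_{|\alpha|}\le H(K).
\end{equation}
Now let $q\to\infty$. The variable $K$ stays in $\{0,\ldots,n\}$ and
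$\Pr(K\ne0)=d_1/\log q\to0$, so $\E[K]$ and $H(K)$ both tend to $0$.
Therefore the vector $(h_{|\alpha|})_\alpha$ lies in $\Cef$, and its
average $\mathbf{h}$ lies in $\Caef$.

This proves $\Caef=\Asi=D_n$. Finally, $D_n$ is closed and contains
$\Aef$, which is dense in it by \eqref{eq:final}.
\hfill$\blacksquare$

\section{Discussion}
The algebra in \cite{CHJW09,CY16,I26} serves to produce codes that meet
the Singleton bound $|\Ck|\le q^k$ exactly. Such codes give entropic
points on the extreme rays and show that linear codes suffice, and our
argument supplies neither of these extra facts. The theorem, however,
concerns the closure, and there a loss of any factor independent of $q$
is harmless. Every maximal code, over every alphabet, is that good.

The identity \eqref{eq:tail} is the usual expansion of a nondecreasing
concave sequence in the functions $\min(l,k)$, written as an
expectation. In this form it lets the single variable $K$ do the work of
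both the change of coordinates and the convex cone theorem. No
independent copies or rounding of weights are needed, and the one limit
$q\to\infty$ removes both the defect of the codes and the cost of mixing
them. In \cite{CHJW09} a limit is also taken, inside the cited convexity
theorem. Moreover, \eqref{eq:final} controls each joint entropy
separately. It thus recovers the fully symmetric case of \cite{CY16}: a
vector in $\Si$ whose entries depend only on $|\alpha|$ belongs to
$\Cef$.

Codes without algebraic structure have appeared in nearby problems.
Buzzi and Zambotti \cite{BZ09} use random codes to approximate the
normalized average entropy profile $t\mapsto\min(t,x)$, for a fixed
alphabet and $n\to\infty$. Kupavskii and Terekhov \cite{KT26} relate the
sizes of codes with restricted agreement patterns to $\Cef$. In one
direction they take a uniform codeword, as we do, and rescale its
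entropy function by the convex cone theorem. The contribution of this
note is only the combination of Gilbert's count with the random
parameter $K$, which gives the whole theorem from first principles.

\end{document}
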